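\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mJ}{\mathcal{J}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}

\title{High-Dimensional Multivariate Time Series\\ With Most Components Omitted}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spatial time series are often recorded at a small share of the locations that drive them, and regression on the recorded series then misrepresents the dynamics. We show that spatial structure can remove this omitted variable problem. We study first-order vector autoregressive processes on a lattice of $k$ sites. The coefficients vary from site to site, vanish beyond an unknown radius, and are bounded away from zero at that radius along one unknown axis. Each site is monitored with probability $\theta$ and is otherwise never observed. For every $\theta>0$, a two-step instrumental variable method recovers the radius and all coefficients away from the boundary, including those between omitted sites, up to the scales of the omitted components. The number of observations needed for one row of the transition matrix does not depend on $k$, even under spatially correlated errors. Under uncorrelated errors, $k^{\Theta(1/\lambda)}$ observations are necessary and sufficient to recover all interior rows at once, where $\lambda=-\log(1-\theta)$.
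\end{abstract}

\section{Introduction}

High-dimensional vector autoregressive processes can be estimated from short records when they have additional structure, such as sparsity (Basu and Michailidis, 2015) or bandedness (Guo et al., 2016). Motivated by the transport of air pollution, Schweinberger et al.\ (2017) exploited spatial structure. They first estimate the radius within which components interact and then estimate the coefficients inside that radius.

These methods require every component to be observed. Yet pollution also passes through places without a monitor, and such places are the great majority. Schweinberger et al.\ close by warning that omitted components can create false long-distance edges and affect both steps of their method. This raises a basic question: when most components are never observed, do the monitored series still determine the radius and the coefficients?

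Earlier work gives partial answers in other settings. Methods for missing data need each component to be observed some of the time (Loh and Wainwright, 2012; Ruwanpathirana et al., 2026). For components that are never observed, Jalali and Sanghavi (2012) assume that there are few of them. Geiger et al.\ (2015) allow as many hidden components as observed ones. They identify the observed block of the transition matrix under non-Gaussian errors, or up to finitely many possibilities when observed components do not affect hidden ones. Salehkaleybar et al.\ (2018) assume an acyclic hidden subnetwork, and Tyloo (2026) treats consensus dynamics with hidden leaders. The results surveyed by Matta et al.\ (2020) allow a hidden majority, but recover only the subgraph of monitored nodes, for random graphs with specially structured weights. Bl{\aa}sten et al.\ (2021) reconstruct a whole reversible random walk from exact data on a set of vertices that satisfies a geometric condition, and leave the stability of the reconstruction open.

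We show that on a lattice any positive fraction of randomly placed monitors suffices. The process may be Gaussian and non-reversible, with feedback between monitored and omitted components, and the omitted components may form one giant connected set. We recover the dynamics of the omitted components along with those of the monitored ones. The number of observations is polynomial in the number of sites, and we determine the exponent up to a constant factor. To our knowledge, no earlier result recovers such a system from an arbitrarily small fraction of its components at polynomial cost. The main tool is a quantitative unique continuation inequality for randomly placed monitors.

Section 2 describes the model and Section 3 the method. Section 4 states the results, which are discussed in Section 5 and proved in the Appendix.

\section{Vector autoregressive processes with omitted components}

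Let $X(t)=(X_i(t))_{i\in\mN}$ be the stationary solution of
\[
X(t)=A\,X(t-1)+e(t),
\]
where the $k\times k$ matrix $A$ has spectral radius less than one and the errors $e(t)$ are independent $N(0,\Sigma)$ vectors. Both $A$ and $\Sigma$ are unknown.

\subsection{Additional structure}

The components are indexed by a known set $\mN\subset\mathbb{Z}^d$ of $k$ sites, where $d\ge1$. We write $|\cdot|$ for Euclidean length on $\mathbb{Z}^d$ and $\mB(i,r)=\{j\in\mathbb{Z}^d:|j-i|\le r\}$. The radius of the process is
\[
\rho=\max\{|i-j|:A_{ij}\ne0\}.
\]
Each site $i$ belongs to the set $\mS$ of monitors with probability $\theta_i\ge\theta$, where $0<\theta<1$, independently of the other sites and of the process. The data consist of $\mS$ and of $X_i(t)$ for $i\in\mS$ and $t=1,\dots,N$.

The units of an omitted component cannot be identified. If $\kappa_i\ne0$ for all $i$ and $\kappa_i=1$ on $\mS$, then $(\kappa_iX_i(t))_{i\in\mN}$ yields the same data and has coefficients $\kappa_iA_{ij}/\kappa_j$. We therefore estimate $A$ up to such scales. They do not affect the graph of $A$, its diagonal, or the impulse responses $(A^s)_{ij}$ between monitors.

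\subsection{Model estimation exploiting additional structure}

Influence travels at most a distance $\rho$ per time step. Consider the monitors to the left of a site $i$, and read each of them from time $t$ until a signal from $i$ could first arrive. These readings depend on $X(t)$ only through $i$ and the sites to its left. Readings taken in the same way on the right depend on $X(t)$ only through $i$ and the sites to its right. If a combination of left readings and a combination of right readings depend on $X(t)$ in the same way, then both depend on $X_i(t)$ alone. Either one is then a proxy for $X_i(t)$. Whether two combinations agree in this sense can be checked through their covariances with the observed past.

Isolating a point by intersecting domains of influence is an idea of the boundary control method (Belishev, 1987). Using the past as an instrument goes back to stochastic realization theory (Akaike, 1974). What has to be proved is that sparse random monitors provide such combinations, with controlled coefficients, and that the observed past is informative enough to recognize them.

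\section{Two-step instrumental variable method}

Let $\mJ\subseteq\mN$ index the rows of $A$ to be estimated, and let the integer $\bar\rho$ be a known upper bound on $\rho$. Let $\mJ^+$ be the set of sites within distance $\bar\rho$ of $\mJ$. The method is summarized in Table 1. It uses two window sizes $R<H$ and a regularization parameter $\eta>0$, all specified in Section 4.

\begin{table}[h]
\centering
\fbox{\begin{minipage}{5.4in}
\begin{enumerate}
\item For each site $i\in\mJ^+$, estimate the radius and construct a proxy:
\begin{itemize}
\item[1.1] For each candidate velocity, match readings from opposite sides of $i$.
\item[1.2] Estimate $\rho$ by the largest speed at which they match.
\item[1.3] If $i$ is omitted, use the matched combination as its proxy.
\end{itemize}
\item For each $i\in\mJ$, regress the proxy of $i$ on the lagged proxies within the estimated radius, with past readings as instruments.
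\end{enumerate}
\end{minipage}}
\caption{Two-step instrumental variable method.}
\end{table}

The instruments of site $i$ are
\[
Z_i(t)=\big(X_j(t-s):\ j\in\mS\cap\mB(i,H),\ 1\le s\le H\big).
\]
The covariance of monitors $j$ and $l$ at lag $s$ is estimated by $(N-s)^{-1}\sum_{t=1}^{N-s}X_j(t+s)X_l(t)$. We write $\wh{\cov}$ for the bilinear extension of these estimates.

\subsection{Step 1}

For $w\in\mathbb{Z}^d$ with $0<|w|\le\bar\rho$, let $W(i,w)$ be the set of pairs $(s,j)$ of an integer $s\ge0$ and a monitor $j$ such that $0<|j-i|\le R$ and
\[
\ip{w,i-j}>s\,|w|^2\quad\text{or}\quad j=i-s\,w .
\]
All such pairs satisfy $s|w|\le R$. Let $\wh F_{i,w}$ be the matrix with columns $\wh{\cov}(Z_i(t),X_j(t+s))$, $(s,j)\in W(i,w)$. Define the mismatch
\begin{equation}\label{mismatch}
\Lambda_i(w)=\min_{c,\,c':\ \norm{\wh F_{i,w}c}=1}\Big[\norm{\wh F_{i,w}\,c-\wh F_{i,-w}\,c'}^2+\eta^2\big(\norm{c}^2+\norm{c'}^2\big)\Big],
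\end{equation}
where $\norm{\cdot}$ is the $\ell_2$-norm and an empty minimum is infinite. This is a generalized eigenvalue problem.

Call $w$ \emph{accepted} if $\Lambda_i(w)\le\eta$. Among the longest accepted vectors, choose one with the smallest mismatch. Let $\wh\rho_i$ be its length and $(c,c')$ its minimizer in \eqref{mismatch}. If no vector is accepted, set $\wh\rho_i=0$ and $c=0$. The proxy of site $i$ is
\[
Y_i(t)=X_i(t)\ \text{ if } i\in\mS,\qquad Y_i(t)=\sum_{s,j}c_{s,j}\,X_j(t+s)\ \text{ if } i\notin\mS .
\]

\subsection{Step 2}

For $i\in\mJ$, let $(\wh A_{ij})_{j\in\mB(i,\wh\rho_i)}$ be a vector $(a_j)$ that minimizes
\begin{equation}\label{iv}
\Big\lVert\wh{\cov}\big(Z_i(t),Y_i(t+1)\big)-\sum_{j\in\mB(i,\wh\rho_i)}a_j\,\wh{\cov}\big(Z_i(t),Y_j(t)\big)\Big\rVert,
\end{equation}
and set $\wh A_{ij}=0$ for all other $j$.

\section{Theoretical properties}

\emph{Notation.} Let $m=|\mJ|$ and $\lambda=-\log(1-\theta)$, so that $\lambda\approx\theta$ for small $\theta$. The constants $C,C_0,C_1\ge1$ depend only on $d$, $\bar\rho$ and the constant $B$ below, and $C$ may change from line to line.

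\begin{assumption}\label{a1}
We have $\rho\le\bar\rho$. For some $B\ge1$, all coefficients satisfy $|A_{ij}|\le B$, the eigenvalues of $\Sigma$ are at least $1/B$, and the spectral density $\sum_s\cov(X_j(t+s),X_j(t))\,e^{-\mathrm{i}s\omega}$ of each component is at most $B$.
\end{assumption}

\begin{assumption}\label{a2}
There is a vector $v\in\mathbb{Z}^d$ with $|v|=\rho>0$ such that $|A_{ij}|\ge1/B$ for all $i,j\in\mN$ with $j-i=\pm v$.
\end{assumption}

Assumption \ref{a1} implies that all variances are at most $B$. Assumption \ref{a2} says that the radius is attained along one axis, which need not be known. It holds for nearest-neighbor advection--diffusion schemes whose neighbor weights are bounded below. The other coefficients within the radius may vanish or have either sign. Some coupling is indispensable: if $A$ and $\Sigma$ are diagonal, the data carry no information on omitted sites.

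We begin with diagonal $\Sigma$, the case treated by Schweinberger et al.\ (2017).

\begin{theorem}\label{t1}
Suppose that Assumptions \ref{a1} and \ref{a2} hold and that $\Sigma$ is diagonal. Let $0<\delta\le1/2$ and
\[
M=\Big\lceil\frac{C_0}{\lambda}\log\frac{m}{\theta\delta}\Big\rceil,\qquad R=16\,\bar\rho^{\,3}M,\qquad H=5\,\bar\rho R,\qquad \eta=\sqrt{\frac{\log(m/\delta)}{N}} .
\]
Put $Q=\exp(C_1M)$. Assume that $\mB(i,2H)\subseteq\mN$ for all $i\in\mJ$ and that $N\ge Q^2\log(m/\delta)$. Then, with probability at least $1-\delta$, we have $\wh\rho_i=\rho$ for all $i\in\mJ$, and
\[
\max_{i\in\mJ,\ j\in\mN}\Big|\frac{\kappa_j}{\kappa_i}\,\wh A_{ij}-A_{ij}\Big|\ \le\ Q\,\sqrt{\frac{\log(m/\delta)}{N}}
\]
for scales $\kappa_j$ that equal $1$ on $\mS$ and satisfy $1/Q\le|\kappa_j|\le Q$.
\end{theorem}

\begin{remark}\emph{Statistical error.}
An error of at most $\epsilon\le1$ is guaranteed when
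\begin{equation}\label{upper}
N\ \ge\ C\,\Big(\frac{m}{\theta\delta}\Big)^{C/\lambda}\ \frac{\log(m/\delta)}{\epsilon^2}.
\end{equation}
This bound does not involve $k$. The scales constructed in the proof do not depend on the row. Hence the tuning for $m=1$, used at every site, recovers an expected fraction $1-\delta$ of the interior rows of an arbitrarily large system from a fixed number of observations. If $1-\theta\le m^{-\alpha}$ for a fixed $\alpha>0$, then for fixed $\delta$ the bound is of order $\epsilon^{-2}\log m$, as for completely observed processes.
\end{remark}

\begin{remark}\emph{Model selection.}
Suppose that the non-zero coefficients have absolute value at least $\beta_{\min}\in(0,1]$ and that $\sqrt\eta\le\beta_{\min}/Q^4$. On the event in Theorem \ref{t1}, $|\wh A_{ij}|>\sqrt\eta$ holds for $i\in\mJ$ exactly when $A_{ij}\neq0$. The directed graph is thus recovered, including edges between two omitted sites.
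\end{remark}

\begin{remark}\emph{Computing time.}
Each row requires at most $H^C$ sample covariances and a bounded number of eigenvalue and least squares problems of size at most $H^C$. For fixed $\theta$ and $\delta$, the total cost is $mN$ times a power of $\log m$. The constant $C_0$ depends only on $d$ and $\bar\rho$, so the tuning does not require knowledge of $B$.
\end{remark}

Weather and other common shocks correlate the errors of distant sites. The same method applies, with more instruments.

\begin{theorem}\label{t2}
Theorem \ref{t1} holds without the assumption that $\Sigma$ is diagonal if $M$, $H$ and $Q$ are redefined as
\[
M=\Big\lceil\frac{C_0}{\theta}\log\frac{m}{\theta\delta}\Big\rceil,\qquad H=2\,\bar\rho\,(5R)^{d+1},\qquad Q=\exp\big(C_1M^{2d+1}\big).
\]
\end{theorem}

Neither $\Sigma$ nor $\Sigma^{-1}$ needs to be sparse or local. The number of observations is still independent of $k$, and it is quasi-polynomial in $m$.

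The last theorem shows that the power of $m$ in \eqref{upper} cannot be avoided.

\begin{theorem}\label{t3}
Let $\theta_i=\theta$ for all $i$, $B\ge8$, $0<\epsilon,\delta\le1/8$, and $m\theta\ge8\delta$. There is a universal constant $c_0>0$ such that, if
\[
N\ \le\ \frac{c_0}{\epsilon^2}\Big(\frac{m\theta}{8\delta}\Big)^{1/(3\lambda)},
\]
then for every estimator $\wh A$ there is a process that satisfies Assumptions \ref{a1} and \ref{a2}, has $\rho=1$ and $\Sigma=I$, and for which
\[
\mathbb{P}\Big(\max_{i\in\mJ}|\wh A_{ii}-A_{ii}|>\epsilon\Big)\ge\delta .
\]
\end{theorem}

\begin{remark}\emph{Sampling.}
Let $\mN$ be a cube, and fix $\theta$ and $\delta\le1/8$. The boundary layer excluded in Theorem \ref{t1} has width $O(\log k)$, so the interior has $m=k(1-o(1))$ sites. Diagonal coefficients do not depend on the scales. For large $k$, diagonal $\Sigma$ and $B\ge8$, the minimax number of observations for recovering all interior rows with error $\epsilon\le1/8$ therefore lies between
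\[
k^{1/(4\lambda)}\,\epsilon^{-2}\qquad\text{and}\qquad k^{C/\lambda}\,\epsilon^{-2}.
\]
There is no critical density of monitors below which recovery fails. The density instead sets the degree of the polynomial, and $N\ll k$ suffices once $\lambda>C$.
\end{remark}

\section{Discussion}

A finite speed of propagation does more than reduce the number of parameters. Combined with randomly placed monitors, it identifies the dynamics of components that are never observed. The proofs of Theorems \ref{t1} and \ref{t2} use only covariances at non-zero lags, and Gaussianity enters only through the concentration of their estimates. Both theorems therefore remain true when the monitors are subject to independent Gaussian white noise of bounded variance.

The results have limitations. The constants are large, and we make no claim about performance at the sample sizes of existing monitoring networks. The proofs use the lattice, the first order of the process, and Assumption \ref{a2}. The lower bound uses processes that are coupled along one axis only, so fewer observations might suffice under coupling in all directions. We also do not know whether the bound in Theorem \ref{t2} can be made polynomial.

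\section*{References}
{\small\parindent0pt\parskip3pt
Akaike, H. (1974), ``Stochastic theory of minimal realization,'' \emph{IEEE Transactions on Automatic Control}, 19, 667--674.

Basu, S., and Michailidis, G. (2015), ``Regularized estimation in sparse high-dimensional time series models,'' \emph{Annals of Statistics}, 43, 1535--1567.

Belishev, M. I. (1987), ``An approach to multidimensional inverse problems for the wave equation,'' \emph{Doklady Akademii Nauk SSSR}, 297, 524--527.

Bl{\aa}sten, E., Isozaki, H., Lassas, M., and Lu, J. (2021), ``Inverse problems for discrete heat equations and random walks for a class of graphs,'' arXiv:2107.00494.

Burgarth, D., and Giovannetti, V. (2007), ``Full control by locally induced relaxation,'' \emph{Physical Review Letters}, 99, 100501.

Geiger, P., Zhang, K., Gong, M., Janzing, D., and Sch\"olkopf, B. (2015), ``Causal inference by identification of vector autoregressive processes with hidden components,'' \emph{ICML}; arXiv:1411.3972.

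Guo, S., Wang, Y., and Yao, Q. (2016), ``High-dimensional and banded vector autoregressions,'' \emph{Biometrika}, 103, 889--903.

Jalali, A., and Sanghavi, S. (2012), ``Learning the dependence graph of time series with latent factors,'' \emph{ICML}.

Laurent, B., and Massart, P. (2000), ``Adaptive estimation of a quadratic functional by model selection,'' \emph{Annals of Statistics}, 28, 1302--1338.

Loh, P.-L., and Wainwright, M. J. (2012), ``High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity,'' \emph{Annals of Statistics}, 40, 1637--1664.

Matta, V., Santos, A., and Sayed, A. H. (2020), ``Graph learning under partial observability,'' \emph{Proceedings of the IEEE}, 108; arXiv:1912.08465.

Montanari, A. (2008), ``Estimating random variables from random sparse observations,'' \emph{European Transactions on Telecommunications}, 19, 385--403.

Ruwanpathirana, A. K., Tyagi, H., and Wang, S. G. W. (2026), ``Learning structured linear dynamical systems from missing observations,'' arXiv:2610.11869.

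Salehkaleybar, S., Etesami, J., Kiyavash, N., and Zhang, K. (2018), ``Learning vector autoregressive models with latent processes,'' \emph{AAAI}; arXiv:1702.08575.

Schweinberger, M., Babkin, S., and Ensor, K. B. (2017), ``High-dimensional multivariate time series with additional structure,'' \emph{Journal of Computational and Graphical Statistics}, 26, 610--622; arXiv:1510.02159.

Tyloo, M. (2026), ``Network reconstruction in consensus algorithms with hidden agents,'' arXiv:2604.05709.
\par}

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{t1}}

Let $\one_j$ be the unit vector of site $j$, and let $\Gamma=\cov(X(t))$, so that $\Gamma=A\Gamma A^\top+\Sigma$. Define the linear maps
\[
G_i\,u=\cov\big(Z_i(t),u^\top X(t)\big),\qquad U_{i,w}\,c=\sum_{(s,j)\in W(i,w)}c_{s,j}\,(A^\top)^s\one_j .
\]
Since $X(t+s)-A^sX(t)$ is independent of the past, $\wh F_{i,w}$ estimates $G_iU_{i,w}$. We will verify two conditions, for a suitable number $K$:
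\begin{itemize}
\item[(P$_i$)] \emph{Proxies exist.} There are $c,c'$ of norm at most $K$ with $U_{i,v}\,c=U_{i,-v}\,c'=\one_i$.
\item[(I$_i$)] \emph{Instruments are relevant.} $\norm{G_iu}\ge\norm{u}/K$ for all $u$ supported in $\mB(i,2R)$.
\end{itemize}
Throughout, $i\in\mJ^+$, so that $\mB(i,H)\subseteq\mN$. For $C_0\ge2$ we have $M\ge1/\lambda\ge(1-\theta)/\theta$, and hence $1/\theta\le M+1$.

The proof rests on seven lemmas, of which only Lemma \ref{l5} requires diagonal $\Sigma$. The first is the main tool. Revealing random coordinates to reduce uncertainty is a familiar device (Montanari, 2008). The point here is that the condition number grows by only a constant factor per round.

\begin{lemma}\label{l1}
Let $\mathcal V$ be a fixed linear space of sequences $\psi=(\psi_0,\dots,\psi_M)$ of vectors, each of dimension at most $n$. Suppose that $\norm{\psi_{l-1}}\le b\norm{\psi_l}$ for all $\psi\in\mathcal V$ and $1\le l\le M$, where $b\ge1$. Let $P_1,\dots,P_M$ be independent random diagonal $0$--$1$ matrices, each diagonal entry of which equals $1$ with probability at least $\theta$. Entries of the same matrix may be dependent. Then, with probability at least $1-2n\,e^{-\lambda M/2}$,
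\[
\norm{\psi_0}^2\le\frac{6M\,b^{2M}}{\theta}\sum_{l=1}^M\norm{P_l\psi_l}^2\qquad\text{for all }\psi\in\mathcal V .
\]
\end{lemma}

\begin{proof}
Put $S_l(\psi)=\sum_{r>l}\norm{P_r\psi_r}^2$, $\tau_M=0$, and $\tau_{l-1}=b^2(\tau_l+3/\theta)$. For $l=M,\dots,0$ we construct matrices $0\preceq D_l\preceq I$, depending only on $P_{l+1},\dots,P_M$, such that
\begin{equation}\label{ind}
\norm{\psi_l}^2\le\psi_l^\top D_l\,\psi_l+\tau_l\,S_l(\psi)\qquad\text{for all }\psi\in\mathcal V .
\end{equation}
Start with $D_M=I$, and suppose that $D_l$ has been constructed.

\emph{Revealing level $l$.} Split $\psi_l=(I-P_l)\psi_l+P_l\psi_l$ and use $\norm{x+y}^2\le(1+\theta/2)\norm{x}^2+(1+2/\theta)\norm{y}^2$ in the seminorm defined by $D_l$. Since $D_l\preceq I$, this gives
\begin{equation}\label{ind2}
\norm{\psi_l}^2\le\psi_l^\top\widetilde D\,\psi_l+b^{-2}\,\tau_{l-1}S_{l-1}(\psi),\qquad \widetilde D=(1+\theta/2)(I-P_l)D_l(I-P_l).
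\end{equation}
As $P_l$ is independent of $D_l$ and $\theta\le\lambda$,
\begin{equation}\label{contract}
\mathbb{E}\tr\widetilde D\le(1+\theta/2)(1-\theta)\,\mathbb{E}\tr D_l\le e^{-\lambda/2}\,\mathbb{E}\tr D_l .
\end{equation}

\emph{Passing to level $l-1$.} On the subspace $\{\psi_{l-1}:\psi\in\mathcal V\}$, consider the non-negative quadratic form
\[
E(\phi)=\min\{\tau_{l-1}S_{l-1}(\psi):\ \psi\in\mathcal V,\ \psi_{l-1}=\phi\}.
\]
Let $\mu_1,\dots,\mu_q$ be its eigenvalues below $1$, with orthonormal eigenvectors $\phi_1,\dots,\phi_q$, and set $D_{l-1}=\sum_{r}(1-\mu_r)\phi_r\phi_r^\top$. Then $\norm{\phi}^2\le\phi^\top D_{l-1}\phi+E(\phi)$, which implies \eqref{ind} at level $l-1$.

We claim that $\tr D_{l-1}\le\tr\widetilde D$. Choose a minimizing sequence $\psi\in\mathcal V$ for each $E(\phi_r)$, and let $\mathcal U$ be their span, which has dimension $q$. These sequences are orthonormal for the form $\norm{\psi_{l-1}}^2$. Thus the trace of $\tau_{l-1}S_{l-1}$ on $\mathcal U$, relative to that form, is $\sum_r\mu_r$. Its trace relative to the larger form $b^2\norm{\psi_l}^2$ is then at most $\sum_r\mu_r$. Summing \eqref{ind2} over a basis of $\mathcal U$ that is orthonormal for $\norm{\psi_l}^2$ gives $q\le\tr\widetilde D+\sum_r\mu_r$, which is the claim.

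By \eqref{contract}, $\mathbb{E}\tr D_0\le n\,e^{-\lambda M/2}$. By Markov's inequality, $\tr D_0\le1/2$ with the stated probability. On that event \eqref{ind} gives $\norm{\psi_0}^2\le2\tau_0S_0(\psi)$, and $\tau_0\le3Mb^{2M}/\theta$.
\end{proof}

We apply Lemma \ref{l1} to equations that can be solved for their outermost variable, as in graph infection, or zero forcing (Burgarth and Giovannetti, 2007). Let $\mathcal M$ be a set of \emph{moves} $(s,w)\in\{-1,0,1\}\times\mathbb{Z}^d$ with
\begin{equation}\label{moves}
|w|\le4\rho,\qquad 1\le-\ip{v,w}\le4\rho^2 .
\end{equation}
Fix an apex $(s_0,j_0)$ and call the integer $\ip{v,j_0-j}$ the \emph{depth} of the point $(s,j)$. Let $\mathcal C$ consist of the apex and all points of depth at most $4\rho^2M$ obtained from it by adding moves. Each such point takes at most $4\rho^2M$ moves, so it satisfies $|s-s_0|\le R$ and $|j-j_0|\le R$.

\begin{lemma}\label{l2}
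Let $\mB(j_0,R)\subseteq\mN$. Let $\mathcal V$ be a fixed linear space of functions on $\mathcal C$ such that
\begin{equation}\label{side}
|\psi(x)|\le C\sum_{\mu\in\mathcal M}|\psi(x+\mu)|
\end{equation}
for all $\psi\in\mathcal V$ and all $x\in\mathcal C$ of depth at most $4\rho^2(M-1)$. Then, with probability at least $1-2(2R+1)^{d+1}e^{-\lambda M/2}$,
\[
\psi(s_0,j_0)^2\le e^{CM}\sum_{(s,j)\in\mathcal C:\ j\in\mS\setminus\{j_0\}}\psi(s,j)^2\qquad\text{for all }\psi\in\mathcal V .
\]
\end{lemma}

\begin{proof}
Let $\psi_0$ be the value at the apex. For $l\ge1$, let $\psi_l$ collect the values at depths in $(4\rho^2(l-1),4\rho^2l]$. Let $\alpha_r$ be the $\ell_2$-norm of the values at depth exactly $r$. By \eqref{moves} and \eqref{side}, $\alpha_r\le C\max(\alpha_{r+1},\dots,\alpha_{r+4\rho^2})$ for $r\le4\rho^2(M-1)$. Iterating at most $4\rho^2$ times gives $\norm{\psi_{l-1}}\le C\norm{\psi_l}$. Let $P_l$ select the coordinates $(s,j)$ of $\psi_l$ with $j\in\mS$. Different levels involve disjoint sets of sites, so the $P_l$ are independent. The result follows from Lemma \ref{l1} and $1/\theta\le M+1$.
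\end{proof}

\begin{lemma}\label{l3}
Condition \emph{(P$_i$)} holds with $K=e^{CM}$, with probability at least $1-4(2R+1)^{d+1}e^{-\lambda M/2}$.
\end{lemma}

\begin{proof}
For $x\in\mathbb{R}^k$ and $s\ge0$, put $\psi(s,j)=(A^sx)_j$. Row $j-v$ of the recursion reads
\[
A_{j-v,j}\,\psi(s,j)=\psi(s+1,j-v)-\sum_{|w|\le\rho,\ w\ne v}A_{j-v,\,j-v+w}\,\psi(s,j-v+w).
\]
By Assumption \ref{a2}, inequality \eqref{side} holds with the moves $(1,-v)$ and $(0,w-v)$, where $|w|\le\rho$ and $w\ne v$. They satisfy \eqref{moves}, because $\rho^2-\ip{v,w}$ is a positive integer for such $w$.

Take the apex $(0,i)$. A point $(s,j)\in\mathcal C$ uses the first move exactly $s$ times, so either $j=i-sv$ or $\ip{v,i-j}>s\rho^2$. The monitored points in Lemma \ref{l2} therefore lie in $W(i,v)$, and the lemma gives
\[
|x_i|\le e^{CM}\norm{U_{i,v}^\top\,x}\qquad\text{for all }x\in\mathbb{R}^k.
\]
By duality, $\one_i=U_{i,v}\,c$ for some $c$ with $\norm{c}\le e^{CM}$. The same argument applies to $-v$.
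\end{proof}

The next lemma is a discrete Carleman-type estimate.

\begin{lemma}\label{l4}
Let $p$ be a polynomial of degree at most $h$ whose coefficient vector has norm $1$. If $u$ is supported in $\mB(i,2R)$ and $\mB(i,2R+h\rho)\subseteq\mN$, then $\norm{p(A^\top)\,u}\ge e^{-C(h+R)}\norm{u}$.
\end{lemma}

\begin{proof}
Let $a=B\,|\mB(0,\bar\rho)|$, which bounds the absolute row and column sums of $A$. Put $\gamma=6aB$ and $\norm{x}_\gamma=\max_j|x_j|\,\gamma^{\ip{v,j-i}}$.

Let $x$ be a complex vector supported in $\mB(i,2R+(h-1)\rho)$, let $j$ attain this maximum, and let $z\in\mathbb{C}$ with $|z|<2a$. Entry $j+v$ of $(A^\top-zI)x$ is $A_{j,j+v}\,x_j$ plus a combination of entries $x_l$ with $\ip{v,l-j}\ge1$, whose coefficients have total modulus at most $3a$. Each such entry satisfies $|x_l|\le|x_j|/\gamma$. Entry $j+v$ thus has modulus at least $|x_j|/(2B)$, and
\[
\norm{(A^\top-zI)x}_\gamma\ge\frac{\gamma}{2B}\,\norm{x}_\gamma\ge(1+|z|)\,\norm{x}_\gamma .
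\]
For $|z|\ge2a$ we have instead $\norm{(A^\top-zI)x}_\infty\ge(1+|z|)\norm{x}_\infty/4$.

Write $p(z)=p_*\prod_r(z-z_r)$. The number $|p_*|\prod_r(1+|z_r|)$ bounds the $\ell_1$-norm of the coefficients, so it is at least $1$. Apply to $u$ first the factors with $|z_r|<2a$ and then the others. All vectors that arise are supported in $\mB(i,2R+h\rho)$, where the norms $\norm{\cdot}_\gamma$, $\norm{\cdot}_\infty$ and $\norm{\cdot}$ agree up to a factor $e^{C(h+R)}$. The norm is changed only three times, and the result follows.
\end{proof}

\begin{lemma}\label{l5}
If $\Sigma$ is diagonal and $H=5\bar\rho R$, then condition \emph{(I$_i$)} holds with $K=e^{CM}$, with probability at least $1-4(2H+1)^{2d+1}e^{-\lambda M/2}$.
\end{lemma}

\begin{proof}
For $u$ supported in $\mB(i,2R)$ and $s\ge0$, put
\begin{equation}\label{y}
y(s)=\cov\big(X(t-s),u^\top X(t)\big)=\Gamma\,(A^\top)^su .
\end{equation}
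The entries of $G_iu$ are the $y_j(s)$ with $j\in\mS\cap\mB(i,H)$ and $1\le s\le H$. From $\Gamma=A\Gamma A^\top+\Sigma$ we obtain
\begin{equation}\label{yw}
\Sigma^{-1}\{y(s)-A\,y(s+1)\}=(A^\top)^su,
\end{equation}
and hence, for $s\ge1$,
\[
\Sigma^{-1}\{y(s)-A\,y(s+1)\}=A^\top\Sigma^{-1}\{y(s-1)-A\,y(s)\}.
\]
Consider row $j-2v$ of this equation. The only site within distance $\rho$ of both $j-2v$ and $j$ is $j-v$. So the coefficient of $y_j(s)$ has modulus
\[
|A_{j-v,\,j-2v}\,A_{j-v,\,j}|\,/\,\Sigma_{j-v,\,j-v}\ \ge\ B^{-3}.
\]
Every other term is a bounded multiple of some $y_l(s')$ with $|s'-s|\le1$, $|l-(j-2v)|\le2\rho$ and $l\ne j$. Thus $\psi(s,j)=y_j(s)$ satisfies \eqref{side} with the moves $(r,w-2v)$, where $|r|\le1$, $|w|\le2\rho$ and $w\ne2v$. These moves satisfy \eqref{moves}.

Apply Lemma \ref{l2} at every apex $(s_0,j_0)$ with $s_0\in\{R+1,R+2\}$ and $|j_0-i|\le2R+(R+2)\rho$. All points of the resulting sets $\mathcal C$ have $1\le s\le H$ and $|j-i|\le H$. By a union bound, with the stated probability, $|y_{j_0}(s_0)|\le e^{CM}\norm{G_iu}$ for all these apexes and all $u$.

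The vector $(A^\top)^{R+1}u$ is supported in $\mB(i,2R+(R+1)\rho)$. So \eqref{yw} with $s=R+1$ gives $\norm{(A^\top)^{R+1}u}\le e^{CM}\norm{G_iu}$. Lemma \ref{l4} with $p(z)=z^{R+1}$ completes the proof.
\end{proof}

\begin{lemma}\label{l6}
If $N\ge4H$ and $\eta\le1$, then, with probability at least $1-\delta/2$, every sample covariance of two monitors used by the method is within $CH\eta$ of its expectation.
\end{lemma}

\begin{proof}
The method uses at most $CmH^{2d+1}$ covariances, at lags $s\le2H$. By polarization it suffices to treat the series $\xi(t)=X_j(t+s)\pm X_l(t)$, whose spectral densities are at most $4B$. A sum of $n\ge N/2$ consecutive values of $\xi(t)^2$ is distributed as $\sum_{r\le n}\mu_r\,g_r^2$, with independent standard normal $g_r$ and $0\le\mu_r\le4B$. By Lemma 1 of Laurent and Massart (2000), such a sum deviates from its mean by more than $2\norm{\mu}\sqrt x+2\norm{\mu}_\infty x$ with probability at most $2e^{-x}$. Take $x=\log(CmH^{2d+1}/\delta)\le CH\log(m/\delta)$ and a union bound.
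\end{proof}

\begin{lemma}\label{l7}
Let $K\ge H$. Suppose that \emph{(P$_i$)} and \emph{(I$_i$)} hold for all $i\in\mJ^+$ and that all sample covariances of monitors used by the method have error at most $K\eta$. There is a constant $C$ such that, if $Q\ge K^C$ and $\eta\le1/Q$, the conclusions of Theorem \ref{t1} on $\wh\rho_i$, $\wh A$ and the scales hold.
\end{lemma}

\begin{proof}
Write $x\lesssim y$ for $x\le K^Cy$. Covariances are bounded by $B$, and the windows contain $\lesssim1$ points. Hence $\norm{\wh F_{i,w}-G_iU_{i,w}}\lesssim\eta$ in operator norm, and $\norm{G_iu}\lesssim\norm{u}$ for $u$ supported in $\mB(i,H)$. We use repeatedly that $\eta$ is below a sufficiently high fixed power of $1/K$.

\emph{The true velocity is accepted.} The pair $c,c'$ in (P$_i$) satisfies $\norm{\wh F_{i,v}c-\wh F_{i,-v}c'}\lesssim\eta$. By (I$_i$), it also satisfies $\norm{\wh F_{i,v}c}\ge1/(2K)$. Normalizing the pair shows that $\Lambda_i(v)\lesssim\eta^2$, so $v$ is accepted.

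\emph{Supports.} Let $|w|\ge\rho$ and $(s,j)\in W(i,w)$. The vector $(A^\top)^s\one_j$ is supported on sites $l=j+w_1+\dots+w_s$ with $|w_r|\le\rho$. These sites lie in $\mB(i,2R)$ and satisfy
\[
\ip{w,i-l}\ \ge\ \ip{w,i-j}-s|w|^2\ \ge\ 0 .
\]
Equality throughout forces $j=i-sw$, $s\ge1$ and $w_1=\dots=w_s=w$, so that $l=i$ and $|w|=\rho$. Thus any vector in the range of $U_{i,w}$ is supported in $\{i\}\cup\{l:\ip{w,i-l}>0\}$, and its $i$-th entry vanishes if $|w|>\rho$.

\emph{The radius and the proxies.} Let $w$ be accepted with $|w|\ge\rho$. Let $\Lambda\le\eta$ be its mismatch and $(c,c')$ its minimizer, and put $u=U_{i,w}c$ and $u'=U_{i,-w}c'$. By \eqref{mismatch}, both $\eta\norm{c}$ and $\eta\norm{c'}$ are at most $\sqrt\Lambda$. Therefore $\norm{G_i(u-u')}\lesssim\sqrt\Lambda$, and (I$_i$) gives $\norm{u-u'}\lesssim\sqrt\Lambda$. The supports of $u$ and $u'$ can meet only at $i$, so
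\begin{equation}\label{close}
\norm{u-u_i\one_i}\lesssim\sqrt\Lambda,\qquad \norm{\wh F_{i,w}c-u_i\,G_i\one_i}\lesssim\sqrt\Lambda .
\end{equation}
Since $\norm{\wh F_{i,w}c}=1$, it follows that $1/2\le|u_i|\,\norm{G_i\one_i}\le2$, and so $1\lesssim|u_i|\lesssim1$. In particular $u_i\ne0$, which forces $|w|=\rho$. Hence $\wh\rho_i=\rho$.

The vector chosen in Step 1 has $\Lambda\le\Lambda_i(v)\lesssim\eta^2$. For omitted $i\in\mJ^+$, put $\kappa_i=u_i$ for this vector. Then $\norm{c}\lesssim1$, and $\norm{u-\kappa_i\one_i}\lesssim\eta$ by \eqref{close}. Put $\kappa_i=1$ at all other sites. For monitors, the same bounds hold with $u=\one_i$.

\emph{The coefficients.} Let $i\in\mJ$. The population version of the response in \eqref{iv} is $G_iA^\top u$, and $A^\top\one_i=\sum_jA_{ij}\one_j$. Up to errors of norm $\lesssim\eta$, the regressors in \eqref{iv} are therefore the vectors $\kappa_jG_i\one_j$, $j\in\mB(i,\rho)$, and the response is
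\[
\sum_j\frac{\kappa_iA_{ij}}{\kappa_j}\ \kappa_jG_i\one_j .
\]
By (I$_i$), the smallest singular value of the matrix of regressors is $\gtrsim1$. Hence $|\wh A_{ij}-\kappa_iA_{ij}/\kappa_j|\lesssim\eta$. Multiplying by $|\kappa_j/\kappa_i|\lesssim1$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
By Lemmas \ref{l3} and \ref{l5}, conditions (P$_i$) and (I$_i$) hold for all $i\in\mJ^+$ with $K=e^{CM}$, except with probability
\begin{equation}\label{union}
C\,m\,M^{2d+1}e^{-\lambda M/2}\ \le\ C\,m\,\theta^{-(2d+1)}e^{-\lambda M/4}\ \le\ C\,m\,\theta^{-(2d+1)}\Big(\frac{\theta\delta}{m}\Big)^{C_0/4}.
\end{equation}
Here we used $\lambda\ge\theta$ and the boundedness of $x^{2d+1}e^{-x/4}$ on $x\ge0$. The constants in \eqref{union} depend only on $d$ and $\bar\rho$. Since $\delta\le1/2$, the bound is at most $\delta/4$ for large $C_0$. For large $C_1$, the condition $N\ge Q^2\log(m/\delta)$ implies the requirements on $N$, $\eta$ and $Q$ in Lemmas \ref{l6} and \ref{l7}. These two lemmas give the result.
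\end{proof}

\subsection{Proof of Theorem \ref{t2}}

Only Lemma \ref{l5} has to be replaced.

\begin{lemma}\label{l8}
With $M$ and $H$ as in Theorem \ref{t2}, condition \emph{(I$_i$)} holds with $K=\exp(CM^{2d+1})$, with probability at least $1-e^{-\theta M}$.
\end{lemma}

\begin{proof}
Let $\mathcal U$ be the space of vectors supported in $\mB(i,2R)$, let $n\le(5R)^d$ be its dimension, and put $h=(5R)^{d+1}$. With $y$ as in \eqref{y}, write $y_j(s)=g_{s,j}^\top u$, where $g_{s,j}\in\mathcal U$ has entries bounded by $B$.

We first show that, for every unit vector $u\in\mathcal U$ and every set $\mathcal F$ of fewer than $h$ sites,
\begin{equation}\label{visible}
|g_{s,j}^\top u|\ge e^{-Ch}\qquad\text{for some }j\in\mB(i,H)\setminus\mathcal F\text{ and }1\le s\le h .
\end{equation}
By counting dimensions, there is a unit vector $p\in\mathbb{R}^h$ such that $x=\sum_{s=1}^hp_s(A^\top)^su$ vanishes on $\mathcal F$. The vector $x$ is supported in $\mB(i,H)$, and $\norm{x}\ge e^{-Ch}$ by Lemma \ref{l4}. Since $\Gamma\succeq\Sigma\succeq I/B$,
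\[
\norm{x}^2/B\ \le\ x^\top\Gamma x\ =\sum_{j\in\mB(i,H)\setminus\mathcal F}\ \sum_{s=1}^hx_j\,p_s\,g_{s,j}^\top u .
\]
As $\norm{x}_1\norm{p}_1\le(h\,|\mB(i,H)|)^{1/2}\norm{x}$, this proves \eqref{visible}.

Now examine sites one at a time, for at most $h$ rounds, and collect vectors until they span $\mathcal U$. In each round, choose a unit vector $u\in\mathcal U$ orthogonal to those already collected, and let $\mathcal F$ be the set of sites already examined. Take $(s,j)$ from \eqref{visible}, examine $j$, and collect $g_{s,j}$ if $j\in\mS$. Each round succeeds with conditional probability at least $\theta$. Since $\theta M\ge1$, we have $\theta h\ge2n$. By the Chernoff bound, $n$ vectors are collected except with probability $e^{-\theta h/8}\le e^{-\theta M}$.

The collected vectors are rows of the restriction of $G_i$ to $\mathcal U$. Each has distance at least $e^{-Ch}$ from the span of its predecessors. They thus form a square matrix with determinant of modulus at least $e^{-Chn}$ and operator norm at most $Bn$. Its smallest singular value is at least $e^{-Chn}(Bn)^{-n}\ge\exp(-CM^{2d+1})$.
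\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Since $\theta\le\lambda$, the present $M$ is at least as large as in Theorem \ref{t1}. So \eqref{union} still bounds the probability that some (P$_i$) fails. By Lemma \ref{l8}, some (I$_i$) fails with probability at most $Cm\,e^{-\theta M}\le\delta/4$ for large $C_0$. Apply Lemmas \ref{l6} and \ref{l7} with $K=\exp(CM^{2d+1})$.
\end{proof}

\subsection{Proof of Theorem \ref{t3}}

Let $v$ be the first coordinate vector of $\mathbb{Z}^d$. For signs $\zeta\in\{-1,1\}^{\mN}$, let $\Sigma=I$ and
\[
A_{ii}=2\epsilon\,\zeta_i,\qquad A_{ij}=1/8\ \text{ if }j-i=\pm v,\qquad A_{ij}=0\ \text{ otherwise}.
\]
The operator norm of $A$ is at most $1/2$. The eigenvalues of the spectral density matrix therefore lie in $[4/9,4]$, and Assumptions \ref{a1} and \ref{a2} hold. For an integer $\ell\ge-1$, call $i$ an \emph{$\ell$-gap} if none of the sites $i+rv$ with $|r|\le\ell$ is monitored.

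\begin{lemma}\label{l9}
Fix $\mS$ and an $\ell$-gap $i$. If two sign vectors differ only at $i$, then the Kullback--Leibler divergence between the two distributions of the data is at most $2592\,N\epsilon^2\,4^{-\ell}$.
\end{lemma}

\begin{proof}
Let $P$ select the monitored coordinates. For $|z|=1$, let $T=(I-zA)^{-1}$ and $T'=(I-zA')^{-1}$ be the two transfer functions, which have operator norm at most $2$. Then $T-T'=\pm4\epsilon z\,T\one_i\one_i^\top T'$. Since $PA^r\one_i=0$ for $0\le r\le\ell$, we have $\norm{PT\one_i}\le2^{-\ell}$, and so $\norm{P(T-T')}_F\le8\epsilon\,2^{-\ell}$ in Frobenius norm. The spectral density matrices of the monitored series thus differ by at most $32\epsilon\,2^{-\ell}$ in that norm.

Let $V$ and $V'$ be the two covariance matrices of the data. By Parseval's identity, $\norm{V-V'}_F^2\le1024\,N\epsilon^2\,4^{-\ell}$. Both matrices have eigenvalues at least $4/9$. The sum of the divergences in the two directions is
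\[
\tfrac12\tr\{V^{-1}(V-V')\,V'^{-1}(V-V')\}\ \le\ \tfrac12\,(9/4)^2\,\norm{V-V'}_F^2 ,
\]
which gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Put $x=m\theta/(8\delta)\ge1$, and let $\ell\ge-1$ be the largest integer with $2\ell+1\le(\log x)/(2\lambda)$. Then
\[
4^\ell\ \ge\ x^{(\log2)/(2\lambda)}/8\ \ge\ x^{1/(3\lambda)}/8 .
\]

We claim that $\mJ$ contains an $\ell$-gap with probability at least $4\delta$. This is trivial for $\ell=-1$. Otherwise put $q=2\ell+1$. Some residue class of the first coordinate modulo $q$ contains at least $m/q$ sites of $\mJ$. Their segments are disjoint, so these sites are $\ell$-gaps independently, each with probability at least $e^{-\lambda q}$. Since $q\le e^{\lambda q}/\theta$,
\[
\frac mq\,e^{-\lambda q}\ \ge\ m\,\theta\,e^{-2\lambda q}\ \ge\ 8\delta .
\]
A gap thus exists with probability at least $1-e^{-8\delta}\ge4\delta$.

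Draw $\zeta$ uniformly and independently of $\mS$. Condition on a set $\mS$ that has an $\ell$-gap in $\mJ$, let $i$ be the first such gap, and condition on all signs except $\zeta_i$. For small $c_0$, the divergence in Lemma \ref{l9} is at most $1/2$. By Pinsker's inequality, the total variation distance is then at most $1/2$. Hence the sign of $\wh A_{ii}$ differs from $\zeta_i$ with conditional probability at least $1/4$, and in that case $|\wh A_{ii}-A_{ii}|\ge2\epsilon$. The probability of an error larger than $\epsilon$, averaged over $\zeta$, is therefore at least $\delta$. So it is at least $\delta$ for some fixed $\zeta$.
\end{proof}

\end{document}
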